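\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sx}{\mathcal{S}_{\mathtt{x}}}
\newcommand{\Sm}{\mathcal{S}_{\mathtt{m}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\bc}{\mathtt{bc}}
\newcommand{\toP}{\overset{\mathrm{p}}{\to}}
\newcommand{\toD}{\overset{\mathrm{d}}{\to}}
\newcommand{\Op}{O_{\mathrm{p}}}
\newcommand{\op}{o_{\mathrm{p}}}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of Asymptotic Normality for\\ Mediation Analysis with Mendelian Randomization}
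\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization allows direct and mediated causal effects to be estimated from summary data in the presence of unmeasured confounding. The MAGIC estimator of Lyu, Wu, Ma and Wang does so with two separately selected sets of instruments, and their main theorem states that the studentized estimator is jointly asymptotically normal. We give a short, self-contained proof under the same five assumptions. The estimating equations are conditional expectations of quadratic polynomials with Gaussian errors, so Jensen's inequality supplies all moment bounds. Their expected coefficient matrix is triangular after one column operation, and a one-line inequality bounds its diagonal from below. The proof also settles which conditioning the theorem permits. The joint limit holds unconditionally and given the exposure instruments. Given both instrument sets, it holds for the two effects on the outcome, and it holds for all three effects if and only if an explicit quantity tends to zero. An example shows that the five assumptions do not force this, so the fully conditional reading of the original statement needs a correction.
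\end{abstract}

\section{Introduction}

\subsection{Background and contribution}

Mediation analysis splits the effect of an exposure on an outcome into a direct part and a part carried by a mediator. Mendelian randomization (MR) estimates both parts from genome-wide association studies (GWAS), with single nucleotide polymorphisms (SNPs) serving as instruments. The instruments are usually chosen from the data that are later used for estimation, which biases the association estimates of selected and unselected SNPs alike. \citet{lyu} proposed the MAGIC estimator to remove these biases, together with the bias due to measurement error. Their Theorem 1 gives its joint asymptotic normality after studentization by a sandwich covariance estimator.

Their proof controls the post-selection variances of the corrected associations and the error in estimating those variances. It then approximates the coefficient matrix by a random, nonsymmetric matrix whose entries involve both selected sets. Inverting that matrix is the step the authors single out as difficult. It calls for the orders of the individual entries and for an auxiliary result on the signs of post-selection correlations (Lemma 11 of their supplement).

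In this manuscript, we replace these steps by two observations. First, the whole contribution of a SNP to the estimating equations is the conditional expectation of a quadratic polynomial whose Gaussian errors are independent of selection. Its mean can be read off, and its moments follow from Jensen's inequality. No post-selection variance has to be computed or approximated. Second, we invert the \emph{unconditional mean} of the coefficient matrix. One column operation makes this matrix exactly triangular, so the sign of the post-selection cross term is irrelevant. What remains is the bound
\[
\E\big[\mathbf 1_{(j\in\Sm)}\,\beta_{M_j}\delta_j\big]\ \geq\ \tfrac12\,\E\big[\mathbf 1_{(j\in\Sm)}\,\delta_j^2\big],
\]
where $\Sm$ is the set of mediator instruments, $\beta_{M_j}$ is the SNP--mediator association and $\delta_j$ is its pleiotropic part. The bound holds because larger associations are more likely to be selected. Chebyshev's inequality and Lyapunov's central limit theorem finish the proof.

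One point in the original statement needs attention. The limit is asserted conditional on the selection events. If this means conditioning on both selected sets at once, the assertion can fail for the exposure--mediator effect, because $\Sm$ carries information about the $\delta_j$ (Proposition \ref{prop:example}). Theorem \ref{thm:main} proves the joint limit, with no added assumption, unconditionally and given the exposure instruments. It also proves the fully conditional assertion in every case in which that assertion is true.

\subsection{Existing literature}

The model, the estimator, the assumptions and the normality claim are due to \citet{lyu}. They build on the debiased estimator of \citet{ye} and on the rerandomized estimator of \citet{ma23}. The latter paper obtains the corrected association by Rao--Blackwellizing an initial estimator that is independent of selection, and we use the same initial estimator. Adding and subtracting Gaussian noise in this way is a standard device in selective inference \citep{tian,rasines,leiner}.

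The work closest to our first observation concerns MR with a single exposure. \citet{liu} derive their covariance correction from a conditional covariance decomposition, and they use an orthogonal Gaussian representation to obtain moment bounds that do not depend on the cutoff; see also \citet{ma26}. Such bounds are therefore not new. Our use of the idea differs in that we apply the representation once, to the entire estimating function. Those papers select a single set of instruments and do not face the inversion problem. The monotonicity argument in our second observation is the one behind Chebyshev's association inequality. We know of no other proof of the theorem besides the original one. Our descriptions of the arguments of \citet{lyu} and \citet{liu} follow their main texts; we have not seen their supplements, and we use no result from either paper.

\section{Method}

\subsection{Framework overview}

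For SNPs $j=1,\dots,p$, the associations with the exposure $X$, the mediator $M$ and the outcome $Y$ satisfy
\begin{equation}\label{eq:model}
\beta_{M_j}=\tau_X\beta_{X_j}+\delta_j,\qquad
\beta_{Y_j}=\theta\beta_{X_j}+\tau_Y\beta_{M_j}+\alpha_j .
\end{equation}
The target $\vartheta=(\theta,\tau_Y,\tau_X)^\intercal$ is fixed, the $\beta_{X_j}$ are nonrandom, and the pleiotropic effects $\alpha_j,\delta_j$ are random. Three GWAS provide estimates $\hat\beta_{X_j},\hat\beta_{M_j},\hat\beta_{Y_j}$ with known standard errors. Every quantity indexed by $j$ may also depend on $p$, and limits are taken as $p\to\infty$.

\begin{assumption}[Estimated association effects]\label{as:1}
Given the pleiotropic effects, the $3p$ estimates are independent, with $\hat\beta_{A_j}\sim\N(\beta_{A_j},\sigma_{A_j}^2)$ for $A\in\{X,M,Y\}$. For some $\nu\to0$, all ratios $\sigma_{A_j}/\nu$ lie in a fixed compact subset of $(0,\infty)$.
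\end{assumption}

\subsection{Instrument selection and bias correction}

As in \citet[Section 2.4]{lyu}, the cutoff $\lambda>0$ and the noise level $\eta>0$ are fixed. Let $Z_j,Z_j'$ be $\N(0,\eta^2)$ variables, independent of each other and of everything else. The selection indicators are
\[
I_j=\mathbf 1\big(|\hat\beta_{X_j}/\sigma_{X_j}+Z_j|>\lambda\big),\qquad
J_j=\mathbf 1\big(|\hat\beta_{M_j}/\sigma_{M_j}+Z_j'|>\lambda\big),
\]
and the selected sets are $\Sx=\{j:I_j=1\}$ and $\Sm=\{j:J_j=1\}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. With $A_{j,\pm}=(\pm\lambda-\hat\beta_{X_j}/\sigma_{X_j})/\eta$, put
\[
c_j=\frac{\phi(A_{j,+})-\phi(A_{j,-})}{I_j-\Phi(A_{j,+})+\Phi(A_{j,-})},\qquad
d_j=\frac{A_{j,+}\phi(A_{j,+})-A_{j,-}\phi(A_{j,-})}{I_j-\Phi(A_{j,+})+\Phi(A_{j,-})}.
\]
The corrections of \citet{lyu}, for selected and unselected SNPs together, are
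\begin{equation}\label{eq:bc}
\hat\beta_{X_j,\bc}=\hat\beta_{X_j}-\frac{\sigma_{X_j}}{\eta}c_j,\qquad
\hat\varsigma_{X_j}=\sigma_{X_j}^2\Big(1+\frac{c_j^2-d_j}{\eta^2}\Big).
\end{equation}
The same formulas applied to $(\hat\beta_{M_j},\sigma_{M_j},J_j)$ define $\hat\beta_{M_j,\bc}$ and $\hat\varsigma_{M_j}$.

\subsection{The MAGIC estimator}

Set $\hat\beta_{Y_j,\bc}=\hat\beta_{Y_j}$ and form the corrected products
\[
Q_j^{AB}=\hat\beta_{A_j,\bc}\,\hat\beta_{B_j,\bc}\quad(A\neq B),\qquad
Q_j^{AA}=\hat\beta_{A_j,\bc}^2-\hat\varsigma_{A_j}\quad(A=X,M).
\]
SNP $j$ enters the estimating equations through
\begin{equation}\label{eq:Mb}
\mathsf M_j=\begin{bmatrix}
I_jQ_j^{XX}/\sigma_{Y_j}^2 & I_jQ_j^{XM}/\sigma_{Y_j}^2 & 0\\[3pt]
J_jQ_j^{XM}/\sigma_{Y_j}^2 & J_jQ_j^{MM}/\sigma_{Y_j}^2 & 0\\[3pt]
0&0& I_jQ_j^{XX}/\sigma_{M_j}^2
\end{bmatrix},\qquad
b_j=\begin{bmatrix}
I_jQ_j^{XY}/\sigma_{Y_j}^2\\[3pt] J_jQ_j^{MY}/\sigma_{Y_j}^2\\[3pt] I_jQ_j^{XM}/\sigma_{M_j}^2
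\end{bmatrix}.
\end{equation}
With $\hat{\mathsf M}=\sum_j\mathsf M_j$, the estimator, its residuals and its estimated covariance are
\[
\hat\vartheta=(\hat\theta,\hat\tau_Y,\hat\tau_X)^\intercal=\hat{\mathsf M}^{-1}\sum_jb_j,\qquad
\hat U_j=b_j-\mathsf M_j\hat\vartheta,\qquad
\hat{\mathsf V}=\hat{\mathsf M}^{-1}\Big(\sum_j\hat U_j\hat U_j^\intercal\Big)(\hat{\mathsf M}^{-1})^\intercal .
\]
The residuals at the true parameter, $U_j=b_j-\mathsf M_j\vartheta$, satisfy
\begin{equation}\label{eq:identities}
\hat\vartheta-\vartheta=\hat{\mathsf M}^{-1}\sum_jU_j,\qquad
\hat U_j=U_j-\mathsf M_j(\hat\vartheta-\vartheta).
\end{equation}

\section{Theoretical investigation}

We state the remaining assumptions, three lemmas and the main theorem. All proofs are in the Supplementary Material at the end of this manuscript.

\subsection{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants that do not depend on $j$ or $p$. The relation $A\asymp_{\mathrm p}B$ means that $A/B$ and $B/A$ are both $\Op(1)$. We say that $T\toD\N(0,\Sigma)$ \emph{given} a $\sigma$-field $\F$ if
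\[
\E[e^{it^\intercal T}\mid\F]\toP e^{-t^\intercal\Sigma t/2}\quad\text{for every }t.
\]
This is the usual weak convergence in probability of the conditional law. By bounded convergence, it implies unconditional convergence and is preserved when an $\op(1)$ term is added to $T$.

The assumptions are those of \citet{lyu}, with the same numbering.

\begin{assumption}[IV selection and strength]\label{as:2}
There are nonrandom $\pp\to\infty$ and $\kappa\geq c$ with $|\Sx|,|\Sm|\asymp_{\mathrm p}\pp$ and the following properties. The average of $(\beta_{X_j}/\sigma_{X_j})^2$ over $\Sx$, and the averages of $(\beta_{M_j}/\sigma_{M_j})^2$ and $(\delta_j/\sigma_{M_j})^2$ over $\Sm$, are $\asymp_{\mathrm p}\kappa$. With $\Sx$ and $\Sm$ interchanged, the three averages are $\Op(\kappa)$.
\end{assumption}

\begin{assumption}[Balanced pleiotropy]\label{as:3}
The $2p$ variables $\alpha_j,\delta_j$ are independent and centered, and their fourth moments are at most $C\nu^4\kappa^2$.
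\end{assumption}

\begin{assumption}[No dominating instrument]\label{as:4}
We have
\[
\max_{j\in\Sx\cup\Sm}\beta_{X_j}^2=\op\Big(\sum_{j\in\Sx}\beta_{X_j}^2\Big),\qquad
\max_{j\in\Sx\cup\Sm}\beta_{M_j}^2=\op\Big(\sum_{j\in\Sm}\beta_{M_j}^2\Big).
\]
\end{assumption}

\begin{assumption}[No perfect correlation]\label{as:5}
For $\mathsf U=\sum_j\E[U_jU_j^\intercal\mid\Sx,\Sm]$, the least eigenvalue of $\mathsf U/(\pp\kappa^2)$ is bounded away from zero in probability.
\end{assumption}

We work with the normalized summands $H_j$, $\xi_j$ and the nonrandom weights $w_j$ defined by
\[
H_j=\frac{\mathsf M_j}{\pp\kappa},\qquad
\xi_j=\frac{U_j}{\sqrt{\pp}\,\kappa},\qquad
w_j=\frac{\beta_{X_j}^2/\nu^2+\kappa}{\pp\kappa}.
\]
The first lemma contains all that the theorem requires of the corrections \eqref{eq:bc}.

\begin{lem}\label{lem:moments}
Under Assumptions \ref{as:1}--\ref{as:3}:
\begin{enumerate}
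\item[(i)] $\E[U_j\mid I_j,J_j]=\big(0,\ 0,\ I_j\beta_{X_j}\E[\delta_j\mid J_j]/\sigma_{M_j}^2\big)^\intercal$ and $\E[U_j\mid I_j]=0$;
\item[(ii)] $\E\mathsf M_j$ is unchanged if each $Q_j^{AB}$ in \eqref{eq:Mb} is replaced by $\beta_{A_j}\beta_{B_j}$;
\item[(iii)] $\E\|H_j\|^k+\E\|\xi_j\|^{2k}\leq Cw_j^k$ for $1\leq k\leq2$.
\end{enumerate}
\end{lem}

The next two lemmas show that the mean coefficient matrix does not degenerate and that each SNP is negligible.

\begin{lem}\label{lem:det}
Under Assumptions \ref{as:1}--\ref{as:3}, $\det\big(\sum_j\E H_j\big)\geq c$ for all large $p$.
\end{lem}

\begin{lem}\label{lem:weights}
Under Assumptions \ref{as:1}, \ref{as:2} and \ref{as:4}, $\sum_jw_j=O(1)$ and $\max_jw_j\to0$.
\end{lem}

\subsection{Asymptotic normality with the estimated variance}

Let $\hat{\mathsf V}_{[2]}$ be the upper left $2\times2$ block of $\hat{\mathsf V}$, and let
\[
\Delta=\frac{1}{\pp\kappa^2}\sum_{j\in\Sx}\Big(\frac{\beta_{X_j}\,\E[\delta_j\mid J_j]}{\sigma_{M_j}^2}\Big)^2 .
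\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:5}, $\hat{\mathsf M}$ and $\hat{\mathsf V}$ are invertible with probability tending to one, and the following hold.
\begin{enumerate}
\item[(i)] Given $\Sx$, and hence also unconditionally,
\begin{equation}\label{eq:main}
\hat{\mathsf V}^{-1/2}\begin{bmatrix}\hat\theta-\theta\\ \hat\tau_Y-\tau_Y\\ \hat\tau_X-\tau_X\end{bmatrix}\toD\N(0,\mathsf I_3).
\end{equation}
\item[(ii)] Given $(\Sx,\Sm)$, $\ \hat{\mathsf V}_{[2]}^{-1/2}(\hat\theta-\theta,\ \hat\tau_Y-\tau_Y)^\intercal\toD\N(0,\mathsf I_2)$.
\item[(iii)] The convergence \eqref{eq:main} holds given $(\Sx,\Sm)$ if and only if $\Delta\toP0$.
\end{enumerate}
\end{thm}

Inference on the mediation effect follows by the delta method, which requires a nonzero gradient.

\begin{coro}\label{coro}
Suppose also that $(\tau_X,\tau_Y)\neq(0,0)$, and let $\hat{\mathsf c}=(0,\hat\tau_X,\hat\tau_Y)^\intercal$. Then, given $\Sx$ and unconditionally, $(\hat\tau_X\hat\tau_Y-\tau_X\tau_Y)/(\hat{\mathsf c}^\intercal\hat{\mathsf V}\hat{\mathsf c})^{1/2}\toD\N(0,1)$.
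\end{coro}

\begin{remark}\label{rem}
Only Lemma \ref{lem:weights} uses the fact that the cutoff is fixed. Going beyond the setting of \citet{lyu}, Theorem \ref{thm:main} remains true for any sequence of cutoffs, provided that $\E[\delta_j^4\mid j\in\Sx\cup\Sm]\leq C\nu^4\kappa^2$.
\end{remark}

\subsection{Conditioning on the mediator instruments}

If the centering in Assumption \ref{as:3} is understood to hold given the selected sets, then $\Delta=0$, and part (iii) is exactly the original conditional statement. We also have $\Delta=0$ when $\beta_{X_j}\delta_j=0$ for every $j$, or when $\tau_X=0$ and the $\delta_j$ are symmetric. In general, however, selection for the mediator favors SNPs whose $\delta_j$ has the sign of $\tau_X\beta_{X_j}$. Knowing $\Sm$ then shifts $\hat\tau_X$ by an amount comparable to its standard error.

\begin{prop}\label{prop:example}
Let $\vartheta=(0,0,1)^\intercal$, $\beta_{X_j}=\sigma_{X_j}=\sigma_{M_j}=\sigma_{Y_j}=\nu$ and $\alpha_j=0$. Let the $\delta_j$ be independent and uniform on $\{-\nu,\nu\}$, and draw the estimates as in Assumption \ref{as:1}. Then Assumptions \ref{as:1}--\ref{as:5} hold, but \eqref{eq:main} fails given $(\Sx,\Sm)$.
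\end{prop}

The shift averages out over $\Sm$, and $\hat{\mathsf V}$ accounts for its variance. By part (i), the usual coverage of the MAGIC confidence sets is unaffected.

\section{Conclusion}

We derived the joint asymptotic normality of the studentized MAGIC estimator from a conditional expectation identity, a column operation and the monotonicity of the selection probability. The argument uses only the original assumptions, and it determines exactly when the limit survives conditioning on both sets of instruments.

\setcounter{section}{0}
\renewcommand{\thesection}{S}
\renewcommand{\theHsection}{S}
\section{Supplementary Material: proofs}

Dividing all associations, pleiotropic effects and standard errors by $\nu$ leaves $I_j$, $J_j$, $\mathsf M_j$, $b_j$ and $\Delta$ unchanged, so we take $\nu=1$. The standard errors are then bounded above and away from zero. Variables that belong to different SNPs are independent.

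An association of true size $b$ and standard error $\sigma$ is selected with probability
\begin{equation}\label{eq:pi}
\pi(b)=\Phi\Big(\frac{b/\sigma-\lambda}{\sqrt{1+\eta^2}}\Big)+\Phi\Big(\frac{-b/\sigma-\lambda}{\sqrt{1+\eta^2}}\Big).
\end{equation}
This function is even, and its derivative is positive for $b>0$. Its minimum $\pi_0=\pi(0)>0$ does not depend on $\sigma$.

\subsection{Proof of Lemma \ref{lem:moments}}

Drop the index $j$. Following \citet{ma23}, introduce
\[
\beta_X^\circ=\hat\beta_X-\sigma_XZ/\eta^2,\qquad
\beta_M^\circ=\hat\beta_M-\sigma_MZ'/\eta^2,\qquad
\beta_Y^\circ=\hat\beta_Y .
\]
The errors $e_A=\beta_A^\circ-\beta_A$ are centered Gaussian, with variance $s_A^2=\sigma_A^2(1+\eta^{-2})$ for $A=X,M$. The error $e_X$ is uncorrelated with $(\hat\beta_X-\beta_X)/\sigma_X+Z$, hence independent of it, and the latter variable determines $I$. Its counterpart for $M$ is independent of $e_M$ and, together with $\delta$, determines $J$. Therefore
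\begin{equation}\label{eq:indep}
e_X,\quad e_M,\quad e_Y,\quad \alpha,\quad I,\quad(\delta,J)\qquad\text{are mutually independent.}
\end{equation}

Let $\D=\sigma(\hat\beta_X,\hat\beta_M,\hat\beta_Y,I,J)$. Given $\D$, the variables $Z$ and $Z'$ are independent. The variable $W=Z/\eta$ is then a standard normal restricted to $[A_-,A_+]$ if $I=0$, and to the complement if $I=1$. Since $-\phi(u)$ and $-u\phi(u)$ are antiderivatives of $u\phi(u)$ and $(u^2-1)\phi(u)$, the quantities $c_j$ and $d_j$ are $\E[W\mid\D]$ and $\E[W^2-1\mid\D]$. Thus \eqref{eq:bc} says that
\begin{equation}\label{eq:RB}
\hat\beta_{A,\bc}=\E[\beta_A^\circ\mid\D],\qquad
\hat\varsigma_A=s_A^2-\operatorname{Var}(\beta_A^\circ\mid\D)\qquad(A=X,M).
\end{equation}
It follows that $Q^{AA}=\E[(\beta_A^\circ)^2-s_A^2\mid\D]$, and that $Q^{AB}=\E[\beta_A^\circ\beta_B^\circ\mid\D]$ for $A\neq B$. Let $\mathsf M^\circ$ and $U^\circ$ be obtained from $\mathsf M$ and $U$ by putting these integrands in place of the $Q$'s. Since $I$ and $J$ are $\D$-measurable,
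\begin{equation}\label{eq:rep}
\mathsf M=\E[\mathsf M^\circ\mid\D],\qquad U=\E[U^\circ\mid\D].
\end{equation}
By \eqref{eq:model}, with $\rho=\alpha+e_Y-\theta e_X-\tau_Ye_M$,
\[
U^\circ=\begin{bmatrix}
I\,\{(\beta_X+e_X)\rho+\theta s_X^2\}/\sigma_Y^2\\[3pt]
J\,\{(\tau_X\beta_X+\delta+e_M)\rho+\tau_Ys_M^2\}/\sigma_Y^2\\[3pt]
I\,\{(\beta_X+e_X)(\delta+e_M-\tau_Xe_X)+\tau_Xs_X^2\}/\sigma_M^2
\end{bmatrix}.
\]

Now integrate out $e_X,e_M,e_Y$ and $\alpha$, using \eqref{eq:indep}. This turns $U^\circ$ into $(0,0,I\beta_X\delta/\sigma_M^2)^\intercal$, and each integrand in $\mathsf M^\circ$ into $\beta_A\beta_B$. Parts (i) and (ii) follow from \eqref{eq:rep} and the tower property.

For (iii), let $r=\beta_X^2+\kappa$. In $L^4$, the variables $\alpha,\delta,e_X,e_M,e_Y$ have norm at most $C\sqrt\kappa$, so $\beta_X^\circ$ and $\beta_M^\circ$ have norm at most $C\sqrt r$. Hence $\E\|\mathsf M^\circ\|^2\leq Cr^2$. When the braces in $U^\circ$ are expanded, each term is a bounded constant, a bounded multiple of $e_X^2$ or $e_M^2$, or a product of two independent factors with $L^4$ norms at most $C\sqrt r$ and $C\sqrt\kappa$. Hence $\E\|U^\circ\|^4\leq Cr^2\kappa^2$. By \eqref{eq:rep} and Jensen's inequality, $\mathsf M$ and $U$ obey the same bounds. This is (iii) for $k=2$, and H\"older's inequality gives the smaller $k$.\qed

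\subsection{Proof of Lemma \ref{lem:det}}

Subtract $\tau_X$ times the first column of $\E\hat{\mathsf M}$ from the second. By Lemma \ref{lem:moments}(ii) and $\E[I_j\delta_j]=0$, the result is the triangular matrix
\[
\sum_j\E\begin{bmatrix}
I_j\beta_{X_j}^2/\sigma_{Y_j}^2&0&0\\[3pt]
J_j\beta_{X_j}\beta_{M_j}/\sigma_{Y_j}^2&J_j\beta_{M_j}\delta_j/\sigma_{Y_j}^2&0\\[3pt]
0&0&I_j\beta_{X_j}^2/\sigma_{M_j}^2
\end{bmatrix}.
\]
For the middle entry, put $a=\tau_X\beta_{X_j}$ and $m=\beta_{M_j}=a+\delta_j$, and take $\sigma=\sigma_{M_j}$ in \eqref{eq:pi}. The differences $\pi(m)-\pi(a)$ and $m^2-a^2$ have the same sign, so
\[
\E\big[J_j(2m\delta_j-\delta_j^2)\big]=\E\big[\pi(m)(m^2-a^2)\big]\geq\pi(a)\,\E[m^2-a^2]=\pi(a)\,\E\delta_j^2\geq0 .
\]
Each diagonal entry is therefore at least a positive constant times $\E\sum_{j\in\Sx}\beta_{X_j}^2$ or $\E\sum_{j\in\Sm}\delta_j^2$. By Assumption \ref{as:2}, for large $p$ each of these nonnegative sums exceeds $c\pp\kappa$ with probability at least $1/2$, so its mean is at least $c\pp\kappa/2$. Multiplying the diagonal entries and dividing by $(\pp\kappa)^3$ proves the lemma.\qed

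\subsection{Proof of Lemma \ref{lem:weights}}

Assumptions \ref{as:2} and \ref{as:4} give $\sum_jI_jw_j=\Op(1)$ and $\max_jI_jw_j=\op(1)$. The SNP of largest weight has $I_j=1$ with probability at least $\pi_0$, so $\max_jw_j\to0$. The ratio $\sum_jI_jw_j/\sum_jw_j$ lies in $[0,1]$ and has mean at least $\pi_0$. It is thus at least $\pi_0/2$ with probability at least $\pi_0/2$, which forces $\sum_jw_j=O(1)$.\qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{coro}}\label{sec:proof}

Let $\F$ be either $\sigma(\Sx)$ or $\sigma(\Sx,\Sm)$. Given $\F$, the SNPs remain independent, and the conditional law of SNP $j$ depends only on its own indicators. Write $\mu_j=\E[\xi_j\mid\F]$ and $\xi=\sum_j\xi_j$.

\paragraph{Step 1: limits of the sums.}
Let $L_j$ stand for any one of $H_j$, $\xi_j\xi_j^\intercal$, $\E[\xi_j\xi_j^\intercal\mid\F]$ and $\mu_j\mu_j^\intercal$. The $L_j$ are independent, and $\E\|L_j\|^k\leq Cw_j^k$ for $k=1,2$ by Lemma \ref{lem:moments}(iii) and Jensen's inequality. By Lemma \ref{lem:weights}, $\sum_jL_j$ has bounded mean and vanishing variance. Every subsequence thus has a further subsequence along which these means converge, and it suffices to prove the assertions along such a subsequence. By Chebyshev's inequality, there are then constant matrices $H,\Sigma,\Gamma$ with
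\begin{equation}\label{eq:limits}
\sum_jH_j\toP H,\qquad
\sum_j\xi_j\xi_j^\intercal\toP\Sigma,\qquad
\sum_j\E[\xi_j\xi_j^\intercal\mid\F]\toP\Sigma,\qquad
\sum_j\mu_j\mu_j^\intercal\toP\Gamma .
\end{equation}
The matrix $H$ is invertible by Lemma \ref{lem:det}. The matrix $\Sigma$ is the limit of $\mathsf U/(\pp\kappa^2)$, so it is positive definite by Assumption \ref{as:5}.

\paragraph{Step 2: studentization.}
By Lemma \ref{lem:moments}(i), the $\xi_j$ are centered, so $\xi$ has bounded second moment. Hence \eqref{eq:identities} gives
\begin{equation}\label{eq:linear}
\sqrt\pp\,(\hat\vartheta-\vartheta)=H^{-1}\xi+\op(1)=\Op(1).
\end{equation}
For $\hat\xi_j=\hat U_j/(\sqrt\pp\,\kappa)$, it also gives
\[
\sum_j\|\hat\xi_j-\xi_j\|^2\leq\pp\|\hat\vartheta-\vartheta\|^2\sum_j\|H_j\|^2=\Op\Big(\sum_jw_j^2\Big)=\op(1).
\]
By \eqref{eq:limits} and the Cauchy--Schwarz inequality, $\sum_j\hat\xi_j\hat\xi_j^\intercal\toP\Sigma$. Therefore
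\begin{equation}\label{eq:V}
\pp\hat{\mathsf V}\toP V=H^{-1}\Sigma(H^{-1})^\intercal,\qquad
\hat{\mathsf V}^{-1/2}(\hat\vartheta-\vartheta)=V^{-1/2}H^{-1}\xi+\op(1).
\end{equation}
In particular, $\hat{\mathsf M}$ and $\hat{\mathsf V}$ are invertible with probability tending to one, and \eqref{eq:main} holds given $\F$ if and only if $\xi\toD\N(0,\Sigma)$ given $\F$.

\paragraph{Step 3: the normal limit.}
We use Lyapunov's theorem in the following form: independent centered real variables $\zeta_j$ satisfy
\[
\Big|\E e^{i\sum_j\zeta_j}-e^{-\sum_j\E\zeta_j^2/2}\Big|\leq\sum_j\E|\zeta_j|^3 .
\]
(Compare each factor $\E e^{i\zeta_j}$ with that of a Gaussian of equal variance, by a second-order Taylor expansion.) Apply this given $\F$, with $\zeta_j=t^\intercal(\xi_j-\mu_j)$. The right side has mean at most $C\|t\|^3\sum_jw_j^{3/2}\to0$. With \eqref{eq:limits}, we obtain
\begin{equation}\label{eq:cf}
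\E[e^{it^\intercal\xi}\mid\F]=\exp\Big(it^\intercal\sum_j\mu_j-\tfrac12t^\intercal(\Sigma-\Gamma)t\Big)+\op(1).
\end{equation}

If $\F=\sigma(\Sx)$, then every $\mu_j$ vanishes by Lemma \ref{lem:moments}(i), and part (i) follows.

If $\F=\sigma(\Sx,\Sm)$, the same lemma shows that the first two coordinates of $\mu_j$ vanish and that $\sum_j\mu_j\mu_j^\intercal=\operatorname{diag}(0,0,\Delta)$. Thus $\Gamma=\operatorname{diag}(0,0,\gamma)$, where $\Delta\toP\gamma$ and $\E\Delta\to\gamma$. Taking $t_3=0$ in \eqref{eq:cf} shows that the first two coordinates of $\xi$ converge, given $\F$, to the corresponding marginal of $\N(0,\Sigma)$. Since $H$ is block diagonal, \eqref{eq:linear} and \eqref{eq:V} yield part (ii).

For part (iii), if $\gamma=0$ then $\E\|\sum_j\mu_j\|^2=\E\Delta\to0$, and \eqref{eq:cf} converges to $e^{-t^\intercal\Sigma t/2}$. If $\gamma>0$, the modulus of \eqref{eq:cf} at $t=(0,0,1)^\intercal$ converges to $e^{-(\Sigma_{33}-\gamma)/2}\neq e^{-\Sigma_{33}/2}$. This proves the theorem.

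Finally, $\hat{\mathsf c}\toP\mathsf c=(0,\tau_X,\tau_Y)^\intercal$ and $\hat\tau_X\hat\tau_Y-\tau_X\tau_Y=\mathsf c^\intercal(\hat\vartheta-\vartheta)+\Op(1/\pp)$ by \eqref{eq:linear}. When $\mathsf c\neq0$, we have $\pp\,\hat{\mathsf c}^\intercal\hat{\mathsf V}\hat{\mathsf c}\toP\mathsf c^\intercal V\mathsf c>0$, and the corollary follows from part (i).\qed

\subsection{Proofs of Proposition \ref{prop:example} and Remark \ref{rem}}

Neither argument is needed for Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:example}]
After scaling, the SNPs are independent with a common law that does not depend on $p$. Assumptions \ref{as:1}--\ref{as:4} hold with $\pp=p$ and $\kappa=1$, by boundedness and the law of large numbers. Drop the index $j$. As $\beta_M=1+\delta\in\{0,2\}$,
\[
g=\E[\delta\mid J=1]=\frac{\pi(2)-\pi(0)}{\pi(2)+\pi(0)}>0 .
\]
Hence $\Delta$ converges in probability to a limit that is at least $g^2\,\Prob(I=J=1)>0$.

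By Theorem \ref{thm:main}(iii), it remains to verify Assumption \ref{as:5}. Since $\mathsf U/p\toP\E[UU^\intercal]$, we must show that $t^\intercal U=0$ almost surely implies $t=0$. Taking the mean given $I=J=1$ yields $t_3g=0$, so $t_3=0$. What is left is $\hat\beta_Y(t_1I\hat\beta_{X,\bc}+t_2J\hat\beta_{M,\bc})=0$, and we may cancel $\hat\beta_Y$, which is almost surely nonzero. By \eqref{eq:indep} and \eqref{eq:RB}, the remaining factor has mean $t_1$ given $(I,J)=(1,0)$, and mean $t_2(1+g)$ given $(I,J)=(0,1)$. Thus $t=0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Let $K_j=\max(I_j,J_j)$ and $q_j=\E K_j$. Assumptions \ref{as:2} and \ref{as:4} give $\sum_jK_jw_j=\Op(1)$ and a nonrandom $\varepsilon\to0$ with $\Prob(\max_jK_jw_j>\varepsilon)\to0$. Delete all SNPs with $w_j>\varepsilon$. They are independent of the others, and with probability tending to one none of them is selected, in which case no statistic changes.

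The variance of $\sum_jK_jw_j$ is now at most $\varepsilon$ times its mean. By Chebyshev's inequality, the mean $\sum_jq_jw_j$ must be bounded, and so $\sum_jq_jw_j^k\to0$ for $k>1$. Both $H_j$ and $\xi_j$ vanish when $K_j=0$. Given $K_j=1$, the variables $e_X,e_M,e_Y,\alpha,\delta$ are still independent by \eqref{eq:indep}, and they satisfy the same $L^4$ bounds. The proof of Lemma \ref{lem:moments}(iii) thus applies given $K_j=1$ and yields $\E\|H_j\|^k+\E\|\xi_j\|^{2k}\leq Cq_jw_j^k$. Section \ref{sec:proof} now applies with $q_jw_j^k$ in place of $w_j^k$.
\end{proof}

\end{document}
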